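# Posterior Tempering Is Not Variance Inflation: The Bayesian Regret of α-Thompson Sampling in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaiswal, Pati, Bhattacharya and Mallick interpret the variance inflation in linear Thompson Sampling (TS) as sampling from an $\alpha$-posterior, and they allow general priors. We ask what this tempering costs when the prior is correct. Inflating the spread of the exact posterior multiplies the usual Bayesian regret bound by $\alpha^{-1/2}$. We show that tempering instead costs a power of the horizon. In $d$-dimensional linear bandits with Gaussian noise and adaptively chosen action sets, the worst-case Bayesian regret of $\alpha$-TS is $T^{\min\{1,\,1/2+(1-\alpha)(d-1)/4\}}$ up to logarithms. Thus every $\alpha<1$ loses the $\sqrt T$ rate already in dimension two, and the choice $\alpha=1/d$ has linear regret for $d\ge4$. For a fixed action set, we prove a lower bound of $T^{1-O(1/d)}$ whenever $\alpha$ is bounded away from one. The proofs rest on the fact that tempering discounts the data but not the complexity penalty implicit in the prior.

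**Keywords:** Thompson sampling, fractional posteriors, Bayesian regret, linear bandits, lower bounds, adaptive designs

## 1 Introduction

In a linear bandit, a learner repeatedly selects an action in $\mathbb R^d$ and observes a noisy linear reward. Thompson Sampling (TS) [16] plays the action that is best for a draw from the posterior. When the unknown parameter is drawn from the prior, its expected regret over $T$ rounds is $\tilde O(d\sqrt T)$ for *every* prior on the unit ball [14, 5]. This guarantee lets a user encode sparsity, mixtures or other structure in the prior without further analysis.

The standard frequentist analyses of TS enlarge the sampling variance by a factor of order $d$ [3, 2]. Jaiswal et al. [8] propose to view this step as tempering. Their algorithm, $\alpha$-TS, raises the likelihood to a power $\alpha\in(0,1)$ and leaves the prior unchanged. Under regularity conditions, they state a regret bound of $O(d^{3/2}\sqrt T\log T)$ for $\alpha=1/d$. They also give a lower bound governed by the product $\alpha d$.

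Since $\alpha$-TS is defined for any prior, it is natural to ask whether it keeps the Bayesian guarantee of TS. One might expect it to explore somewhat too much and lose a factor $\alpha^{-1/2}$. That is the most one loses by stretching the posterior about its mean (Proposition 1).

We find that tempering can make the algorithm explore far too little. For $d\ge2$, the worst-case Bayesian regret of $\alpha$-TS has exponent exactly

$$\gamma(d,\alpha)=\min\Big\{1,\ \frac12+\frac{(1-\alpha)(d-1)}4\Big\}\tag{1}$$

when action sets may depend on the history (Theorems 1 and 3). The governing product is now $(1-\alpha)d$. The failure also occurs with one fixed action set, which is the setting of [8]. There the regret at $\alpha=1/d$ can be $T^{1-O(1/d)}$ (Theorem 2). In all these results the prior and the noise model are exactly right.

The cause is an imbalance between fit and complexity. Suppose a point mass competes with a large family of parameters, and the data locate the truth within the family to one part in $N$. Suppose also that the likelihood ratio of the truth to the point mass is about $N$. The exact posterior then gives the two alternatives equal weight. The $\alpha$-posterior keeps the penalty $1/N$ but reduces the likelihood ratio to $N^\alpha$, so it favors the point mass by a factor $N^{1-\alpha}$. If the point mass recommends an uninformative action, learning stalls.

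Our lower bounds maintain this imbalance across many scales. With a fixed action set, the algorithm's own samples must generate the required design, and we arrange this with a tree of error-correcting codewords. The upper bound compares the two posteriors through a Gaussian smoothing of the prior.

## 2 Literature review

Bayesian regret bounds for exact TS under general priors are due to Russo and Van Roy [14] and Dong and Van Roy [5]. Zhu et al. [18] sharpen them for Gaussian and strongly log-concave priors. Singhvi et al. [15] compute the cost of variance inflation in a high-dimensional Gaussian model, where it is a constant factor. Fractional posteriors [4] have been analyzed from the frequentist side in multi-armed [7], linear [8] and Gaussian process [13] bandits.

The closest result is Example 1 of Hamidi and Bayati [6]. They run Gaussian TS with an overestimated noise variance, which is an instance of $\alpha$-TS. Using time-varying action sets chosen in advance, they obtain linear Bayesian regret for $T\le e^{\Omega(d)}$. That failure needs $d\gtrsim\log T$ and does not change the rate in $T$ at fixed $d$. Their example with a fixed action set uses a wrong prior. Our lower bounds hold in fixed dimension at all large horizons, and they cover a fixed action set with the correct prior.

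Other negative results concern adversarially chosen posterior approximations [12], or the regret at a parameter of small prior mass [10, 17]. The design in Theorem 1 is in the spirit of Lattimore [9], who shows that adaptive covariates can make the self-normalized bound of [1] tight.

## 3 Problem setup

Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$. At time $t\le T$, the learner selects $a_t\in\mathbb A_t$ and observes

$$r_t=a_t^\top\theta_0+\eta_t,$$

where the $\eta_t$ are independent standard Gaussians. Let $\mathcal F_t$ be generated by the first $t$ actions and rewards. We fix a measurable maximizer $a_t^*(\theta)$ of $a^\top\theta$ over $\mathbb A_t$. The Bayesian regret is

$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\big(a_t^*(\theta_0)-a_t\big)^\top\theta_0,$$

where the expectation includes the draw of $\theta_0$. We write $V_t=I+\sum_{s<t}a_sa_s^\top$ and $\|x\|_V^2=x^\top Vx$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $T\ge3$.

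### 3.1 α-Thompson Sampling

For a prior $\Pi$ and $\alpha\in(0,1]$, define

$$L_t(\theta)=e^{-\frac12\sum_{s<t}(r_s-a_s^\top\theta)^2},\qquad Z_{t,\alpha}=\int L_t^\alpha\,d\Pi,\qquad \Pi_{t,\alpha}(d\theta)=\frac{L_t(\theta)^\alpha\,\Pi(d\theta)}{Z_{t,\alpha}}.$$

The algorithm **$\alpha$-TS** draws $\theta_t\sim\Pi_{t,\alpha}$ and plays $a_t^*(\theta_t)$.

For comparison, **inflated TS** draws $\theta_t\sim\Pi_{t,1}$ and plays $a_t^*\big(\bar\theta_t+\alpha^{-1/2}(\theta_t-\bar\theta_t)\big)$, where $\bar\theta_t$ is the mean of $\Pi_{t,1}$. In the conjugate case the two algorithms agree up to the scale of the prior: $\alpha$-TS with prior $\mathcal N(0,I)$ is inflated TS with prior $\mathcal N(0,\alpha I)$.

## 4 Assumptions

**Assumption 1 (Action sets).** Each $\mathbb A_t$ is a nonempty compact subset of $\mathbb B$ determined by $\mathcal F_{t-1}$.

**Assumption 2 (Correct prior).** The prior $\Pi$ is supported on $\mathbb B$, and $\theta_0\sim\Pi$ independently of the noise.

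The action sets depend on $\theta_0$ only through what the learner has already seen. Hence $\Pi_{t,1}$ is the conditional law of $\theta_0$ given $\mathcal F_{t-1}$, under any policy.

## 5 Lower Bounds for α-TS

Our first construction uses a spike-and-slab prior that depends on neither $\alpha$ nor $T$.

**Theorem 1 (Adaptive action sets).** *For every $d\ge2$ there is a prior on $\mathbb B$ with the following property. For every $\alpha\in(0,1)$ and $T\ge2000d^2/\alpha$, there are action sets satisfying Assumption 1, each with at most two elements, on which $\alpha$-TS has*

$$\mathrm{BR}(T)\ \ge\ c\,\min\Big\{T,\ \sqrt T\,\Big(\frac{\alpha T}{2000d^2}\Big)^{(1-\alpha)(d-1)/4}\Big\}.$$

The proof is in Appendix B. During the first half of the horizon, each action is chosen so that the spike and the slab predict the same mean reward. The Bayes factor stays bounded, while the $d-1$ coordinates of the slab are learned to accuracy about $T^{-1/2}$. This is the situation described in the introduction, with $N\approx T^{(d-1)/2}$. In the second half, the spike recommends an uninformative action.

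The next result needs no outside control of the design.

**Theorem 2 (Fixed action set).** *Let $\alpha\in(0,1)$ and $d\ge C(1-\alpha)^{-6}$. For every $T\ge T_0(d,\alpha)$, there are a finite action set $\mathbb A\subset\mathbb B$ and a finitely supported prior on $\mathbb B$ such that $\alpha$-TS with $\mathbb A_t\equiv\mathbb A$ has*

$$\mathrm{BR}(T)\ \ge\ T^{\,1-C/((1-\alpha)^4d)}.$$

*Every atom of the prior has a unique optimal action. In particular, $\alpha=1/d$ gives $\mathrm{BR}(T)\ge T^{1-C/d}$ for all large $d$.*

The proof is in Appendix C. The prior consists of a decoy, which recommends the zero action, and the leaves of a tree, which recommend informative probes. The algorithm decodes the true leaf one level at a time.

While a level is undecoded, the decoy predicts each probe with some squared error $\sigma^2$. The posterior over leaves has squared bias about $\sigma^2$ and variance about $\sigma^2$. Tempering charges a mixture its squared bias plus $1-\alpha$ times its variance, so the decoy gains at every level. To predict this well, the decoy must recognize the level at which a sampled leaf departs from the truth. A sparse random marking of the tree supplies that information.

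*Remark.* Both priors are singular, whereas [8] assume a bounded positive prior density. There is therefore no conflict with their theorem. Our results show that some regularity of the prior is needed even for regret averaged over the prior, although exact TS needs none.

## 6 Bayesian Regret Bound

The following bound matches the exponent in Theorem 1.

**Theorem 3 (General regret bound).** *Under Assumptions 1 and 2, for every $\alpha\in(0,1]$, $\alpha$-TS satisfies*

$$\mathrm{BR}(T)\ \le\ C\,d\sqrt{T/\alpha}\,\log T\cdot\Big[\frac{d\log^3T}{\alpha}\,(5T)^{d-1}\Big]^{(1-\alpha)/4}.$$

Together with Theorem 1 and the trivial bound $\mathrm{BR}(T)\le2T$, this gives the exact exponent.

**Corollary 1.** *Fix $d\ge2$ and $\alpha\in(0,1)$, and let $\gamma$ be as in (1). For all large $T$, the supremum of the Bayesian regret of $\alpha$-TS over instances satisfying Assumptions 1 and 2 lies between $c_{d,\alpha}T^\gamma$ and $C_{d,\alpha}T^\gamma\log^2T$.*

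The two theorems also say how much tempering is harmless. For $d\ge2$ and $(1-\alpha)d\log T\le1$, Theorem 3 gives $O(d\sqrt T\log T)$. For $T\ge(2000d^2/\alpha)^2$, Theorem 1 shows that the worst-case regret grows exponentially in $(1-\alpha)d\log T$ until it becomes linear.

Inflated TS has no such transition.

**Proposition 1.** *Under Assumptions 1 and 2, inflated TS has $\mathrm{BR}(T)\le Cd\sqrt{T/\alpha}\,\log T$ for every $\alpha\in(0,1]$.*

This benchmark follows routinely from the argument of [14] and the convex ordering behind stochastic optimism [11].

**Proof sketch of Theorem 3.** The regret in round $t$ is controlled by the $V_t^{-1}$-norms of the played action and the optimal action. The elliptical potential lemma handles the played action. A change of measure from $\Pi_{t,1}$ to $\Pi_{t,\alpha}$ handles the optimal action, at a price determined by

$$R_t=\frac{d\Pi_{t,1}}{d\Pi_{t,\alpha}}(\theta_0)=L_t(\theta_0)^{1-\alpha}\,\frac{Z_{t,\alpha}}{Z_{t,1}}.$$

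To bound $R_t$, we restrict the prior to a ball whose radius is the longest axis of the confidence ellipsoid. Inside that ball the data resolve at most $d-1$ directions, which explains the factor $d-1$ in (1). Appendix D contains the proofs for this section.

### 6.1 Comparing the α-posterior with the posterior

**Lemma 1 (Contraction).** *There is a deterministic $\beta\ge1$ with $\beta^2\le Cd\log(T)/\alpha$ such that the following holds under any policy. For each $t\le T$, there is an event $E_t$, determined by $\theta_0$ and $\mathcal F_{t-1}$, with $\mathbb P(E_t)\ge1-2/T$, on which*

$$\Pi_{t,\alpha}\big(\|\theta-\theta_0\|_{V_t}>\beta\big)\le1/T.$$

**Lemma 2 (Change of measure).** *If $K\ge1$ and $\mathbb E[R_t\mathbf 1_{E_t}]\le K$ for all $t\le T$ under $\alpha$-TS, then $\mathrm{BR}(T)\le Cd\sqrt{KT/\alpha}\,\log T$.*

**Lemma 3 (Density ratio).** *For all $t\le T$,*

$$\mathbb E[R_t\mathbf 1_{E_t}]\le C\Big[\frac{d\log^3T}{\alpha}(5T)^{d-1}\Big]^{(1-\alpha)/2}.$$

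Theorem 3 follows by inserting Lemma 3 into Lemma 2.

## 7 Examples

Lemma 2 gives better bounds for particular priors. The two cases below are verified in Appendix E.

### 7.1 Discrete priors

**Corollary 2.** *Under Assumptions 1 and 2, if $\Pi$ is discrete with masses $\pi_1,\pi_2,\dots$, then $\alpha$-TS has*

$$\mathrm{BR}(T)\le C\Big(\sum_i\pi_i^\alpha\Big)^{1/2}d\sqrt{T/\alpha}\,\log T.$$

With $N$ atoms the sum is at most $N^{1-\alpha}$. Nearly linear regret therefore requires $T^{\Omega(1/(1-\alpha))}$ atoms. The prior in Theorem 2 has $T^{O(1/(1-\alpha))}$ atoms.

### 7.2 Log-concave priors

**Corollary 3.** *Under Assumptions 1 and 2, if $\Pi$ has a log-concave density, then $\alpha$-TS has $\mathrm{BR}(T)\le C\alpha^{-d}\,d\sqrt{T/\alpha}\,\log T$.*

The change of exponent thus cannot be detected with log-concave priors.

## 8 Conclusion

Tempering and variance inflation agree in the conjugate Gaussian model, but they behave differently for general priors. Inflation preserves the $\sqrt T$ Bayesian regret of TS. Tempering raises the worst-case exponent to (1), and it can cause nearly linear regret on a fixed action set.

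**Future directions.** For fixed action sets we have not determined the exact exponent. By Theorems 2 and 3, the dimension at which the regret can first reach $T^{0.9}$ lies between orders $(1-\alpha)^{-1}$ and $(1-\alpha)^{-6}$. Our instances also depend on the horizon. It remains open whether one prior and one fixed action set can give nearly linear regret at all large horizons.

## Appendix A: Table of Notation

| Symbol | Meaning |
|---|---|
| $\mathbb B$, $\mathbb A_t$ | Unit ball; action set at time $t$ |
| $\theta_0$, $\theta_t$ | True and sampled parameters |
| $L_t$, $V_t$ | Likelihood and regularized design matrix before round $t$ |
| $\Pi_{t,\alpha}$, $Z_{t,\alpha}$ | The $\alpha$-posterior and its normalizer |
| $R_t$ | Density of $\Pi_{t,1}$ with respect to $\Pi_{t,\alpha}$ at $\theta_0$ |
| $\beta$, $E_t$ | Radius and event of Lemma 1 |

Other symbols are local to the appendix in which they appear.

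## Appendix B: Proof of Theorem 1

Put $k=d-1$ and $M=(\alpha T/(2000d^2))^{(1-\alpha)k/2}\ge1$. Let $\nu=\mathcal N(0,I_k/(40k))$, and let $\nu'$ be $\nu$ conditioned on $\|w\|\le1/2$. Markov's inequality gives $\nu'\le\frac{10}9\nu$. The prior puts mass $1/2$ on the spike $(-1/2,0)$ and mass $1/2$ on the slab $(1/2,w)$ with $w\sim\nu'$.

**Phase 1.** Visit each coordinate $i\in[k]$ exactly $n=\lfloor T/(2k)\rfloor$ times. When visiting $i$ at time $t$, offer the single action

$$a_t=\tfrac12(-m_{t,i},e_i),$$

where $m_t$ is the posterior mean of $w$ in the untruncated slab model $w\sim\nu$. If ever $\|m_t\|>1$, offer $\{0\}$ for the rest of the phase.

We first analyze the process without this stopping rule, under $w\sim\nu$. The mean $m_t$ is a martingale, so Doob's inequality gives $\mathbb P(\max_t\|m_t\|>1)\le\mathbb E\|w\|^2=1/40$.

Under the slab, $r_t+m_{t,i}/4=w_i/2+\eta_t$. The residual from the spike's prediction is

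$$r_t-m_{t,i}/4=(w_i-m_{t,i})/2+\eta_t.$$

Given the past, it has law $\mathcal N(0,1+u_t)$, where $u_t=1/(160k+j)$ and $j$ is the number of earlier visits to $i$. The Bayes factor $B$ of the untruncated slab against the spike therefore satisfies

$$\log B=\tfrac12\sum_t\big(u_t\xi_t^2-\log(1+u_t)\big)$$

for independent standard Gaussians $\xi_t$. Since $\sum_tu_t^2\le1/159$, this has mean at most $1/636$ and variance at most $1/318$. Hence $\mathbb P(B>e)\le1/100$.

Now pass from $\nu$ to $\nu'$. Given that $\theta_0$ lies in the slab, with probability at least $0.96$ the phase is not stopped and $B\le e$.

**The tempered odds.** As a function of $w$, the likelihood is $\hat L\exp(-n\|w-\hat w\|^2/8)$ for some $\hat L$ and $\hat w$. With $y=n/(160k)$,

$$\int L^\alpha d\nu=\hat L^\alpha(1+\alpha y)^{-k/2}\exp\Big(-\frac{\alpha n\|\hat w\|^2}{8(1+\alpha y)}\Big)\le\Big(\int L\,d\nu\Big)^\alpha\Big[\frac{(1+y)^\alpha}{1+\alpha y}\Big]^{k/2}.$$

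Using $\alpha\log(1/\alpha)\le1-\alpha$, we have

$$\frac{1+\alpha y}{(1+y)^\alpha}\ge\alpha(1+y)^{1-\alpha}\ge(\alpha y/e)^{1-\alpha}.$$

Also $y\ge T/(640k^2)$. On the event above, the $\alpha$-posterior odds of the slab against the spike are thus at most $\frac{10}9e/M$.

**Phase 2.** Let $n'=\lceil3000T/M\rceil$ and $\Delta=1/\sqrt{n'}$. In the remaining rounds, of which there are at least $T/2$, offer $\{0,(\Delta,0)\}$. The spike selects $0$, which leaves the odds unchanged. Every slab parameter selects $(\Delta,0)$.

Condition on $\theta_0$ lying in the slab. Each play of $(\Delta,0)$ multiplies the odds by $\exp(\alpha(\Delta\eta+\Delta^2/2))$, where $\eta$ is fresh noise. Let $\tau$ be the first round of this phase that starts with odds above $300/M$. Since $\frac{10}9e^{5.5}<300$, the event $\tau\le T$ requires one of the following:

- The event of Phase 1 fails. This has probability at most $0.04$.
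- A partial sum of the first $n'$ terms $\Delta\eta$ exceeds $4$. By Kolmogorov's inequality, this has probability at most $1/16$.
- The action $(\Delta,0)$ is played more than $n'$ times before $\tau$. The expected number of such plays is at most $300T/M$, so this has probability at most $1/10$.

Thus $\mathbb P(\tau>T)\ge3/4$. In each round before $\tau$, the spike is sampled with probability at least $1/301$, at a cost of $\Delta/2$. Therefore $\mathrm{BR}(T)\ge cT\Delta\ge c\min\{T,\sqrt{TM}\}$. ∎

## Appendix C: Proof of Theorem 2

Put $\delta=1-\alpha$, $k=\lfloor(d-4)/2\rfloor$ and $\varepsilon=1/\lceil C_0/\delta\rceil$, where $C_0$ is a large absolute constant. The constants in Steps 3 and 4 do not depend on $C_0$.

### Step 1: The instance

By Hoeffding's inequality, at most a fraction $e^{-\varepsilon^2k/2}$ of $\{\pm1\}^k$ has inner product above $\varepsilon k$ with a given word. Greedy selection gives a code $\mathcal C\subset\{\pm1\}^k$ with $N=\lceil e^{\varepsilon^2k/2}\rceil$ words, any two of which differ in at least $(1-\varepsilon)k/2$ coordinates. Set

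$$J=\Big\lceil\frac{10\log(2T)}{\delta\log N}\Big\rceil,\quad\Gamma=J\log N,\quad s=\varepsilon^{5J},\quad\Delta=\varepsilon^{8J},\quad n=\varepsilon^{-15J}.$$

Let $\sigma_j=2\varepsilon^{2j}$ for $j\le J$, and let $\sigma_{J+1}=2\Delta/s\le\sigma_J$.

View $\omega=(c_1,\dots,c_J)\in\mathcal C^J$ as a leaf of an $N$-ary tree, and put $z(\omega)=\sum_j\varepsilon^jc_j$. Mark each non-root node independently with probability $\varepsilon$. Let $\ell(\omega)$ be the depth of the first unmarked node on the path to $\omega$, or $J+1$ if there is none. We bound the regret averaged over markings, so some marking attains the bound.

The actions are $0$ and the *probes* $(i,\omega')\in[k]\times\mathcal C^J$. The prior puts mass $1/2$ on a *decoy* and spreads the rest uniformly over atoms indexed by $[k]\times\mathcal C^J$. An atom with leaf $\omega$, and the decoy, have the respective mean rewards

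$$f_\omega(i,\omega')=\Delta-s\big(z_i(\omega)-z_i(\omega')\big)^2,\qquad f_\circ(i,\omega')=\Delta-s\sigma_{\ell(\omega')}<0.$$

The decoy selects $0$. The atom $(i,\omega)$ selects the probe $(i,\omega)$, which is optimal for it and has value $\Delta$.

These rewards are linear in dimension $2k+2$. With $\lambda=1/(2\sqrt{2k+1})$, $z=z(\omega)$ and $z'=z(\omega')$, take

$$\theta_\omega=\lambda\big(1,z,(z_i^2)_{i\le k},0\big),\qquad\theta_\circ=\lambda(0,0,0,1),$$

$$a_{(i,\omega')}=\lambda^{-1}\big(\Delta-s(z_i')^2,\ 2sz_i'e_i,\ -se_i,\ f_\circ(i,\omega')\big).$$

All these vectors have norm at most $1/2$ when $T$ is large.

To make the optimal actions unique, choose distinct unit vectors $v_{(i,\omega)}\in\mathbb R^2$. Append $v_{(i,\omega)}/2$ to the atom $(i,\omega)$ and $\tau v_{(i,\omega)}$ to the probe $(i,\omega)$, and append zeros to the decoy and the zero action. For $\tau\in(0,1/2]$, the selections above are the unique maximizers. With the selections held fixed, $\mathrm{BR}(T)$ is continuous at $\tau=0$ by dominated convergence. At the cost of a factor two, we may therefore analyze $\tau=0$.

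### Step 2: The probe chain

Condition on the event that the truth is not the decoy and its whole path is marked. This event has probability $\varepsilon^J/2$. Fix the true leaf $\omega_0=(c_1^0,\dots,c_J^0)$. The marks off its path remain independent. Define

$$g_\omega=(f_\omega-f_{\omega_0})/s,\qquad g_\circ=(f_\circ-f_{\omega_0})/s,\qquad h=\alpha s^2/2.$$

A probe $a$ with noise $\eta$ multiplies the tempered likelihood ratio of $\omega$ to $\omega_0$ by $e^{\psi_\omega}$, where

$$\psi_\omega=\alpha\big(sg_\omega(a)\eta-s^2g_\omega(a)^2/2\big).$$

After $m$ probes, let $W_m$ be the average of these ratios over all leaves, and let $q_m$ be the normalized weights. Let $e^{D_m}$ be the corresponding ratio for the decoy, and put $\Lambda_m=D_m-\log W_m$.

The zero action does not change the $\alpha$-posterior. We may therefore generate the algorithm in two stages.

1. Run the *probe chain*, in which probe $m+1$ is $(i,\omega')$ with $i$ uniform and $\omega'\sim q_m$ independent.
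2. Insert geometric waiting times, with success probability $1/(1+e^{\Lambda_m})$ after $m$ probes.

The probes, their noises and the weights $q_m$ are independent of the marks. Our goal is to show that $\Lambda_n$ is large.

Let $H_j$ be the set of leaves that first differ from $\omega_0$ at level $j$. Let $G_j$ be the set that agrees with $\omega_0$ through level $j$. For the current weights $q$, put

$$x_j=q(H_j),\qquad Y_j=q(G_j),\qquad X_j=\sum_{l\le j}x_l\sigma_l^2,\qquad X=X_J.$$

We write $\langle\cdot\rangle$ for the average over the next probe, and $E_q[\,\cdot\,;G]$ for the integral over $\omega\in G$ with respect to $q$.

### Step 3: Geometry

We claim the following for all $j\le J$. In (3), $\mu$ is any probability measure on $H_j$.

$$\langle g_\omega^2\rangle\ge2(1-C\varepsilon)\sigma_j^2\quad(\omega\in H_j),\tag{2}$$

$$\langle(E_\mu g)^2\rangle\ge(1-C\varepsilon)\sigma_j^2,\tag{3}$$

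$$\langle g_\omega^2\rangle\le C\varepsilon^2(\sigma_j^2+X_j)\quad(\omega\in G_j),\tag{4}$$

$$\mathbb E_{\rm marks}\langle g_\circ^2\rangle\le(1+C\varepsilon)X+\sigma_{J+1}^2.\tag{5}$$

Fix a probe $(i,\omega')$. Write $u=z_i(\omega)-z_i(\omega_0)$ and $u'=z_i(\omega')-z_i(\omega_0)$. Then

$$g_\omega=u(2u'-u),\qquad g_\circ=(u')^2-\sigma_{\ell(\omega')}.$$

In particular $|g_\omega|\le1$. With $w=-2\varepsilon^jc^0_{j,i}$,

$$2u'-w=2\varepsilon^jc'_{j,i}+\sum_{l\ne j}2\varepsilon^l(c'_{l,i}-c^0_{l,i}).$$

The nonzero term of lowest level dominates, and its level is at most $j$. Hence $|2u'-w|\ge2\varepsilon^j(1-C\varepsilon)$.

For $\omega\in H_j$, let $\chi_i(\omega)=\mathbf 1\{c_{j,i}\ne c^0_{j,i}\}$. Then $u=w(\chi_i(\omega)+O(\varepsilon))$. Checking the cases $\chi_i=0$ and $\chi_i=1$ gives

$$g_\omega=w(2u'-w)\big(\chi_i(\omega)+O(\varepsilon)\big),\qquad|w(2u'-w)|\ge2(1-C\varepsilon)\sigma_j.$$

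The prefactor does not depend on $\omega\in H_j$, and the average of $\chi_i(\omega)$ over $i$ is at least $(1-\varepsilon)/2$. This proves (2). With Jensen's inequality in $i$, it also proves (3).

For (4), use $|u|\le3\varepsilon^{j+1}$. Moreover $|u'|\le3\varepsilon^l$ when $\omega'\in H_l$, and $|u'|\le3\varepsilon^{j+1}$ when $\omega'\in G_j$. Therefore

$$\langle g_\omega^2\rangle\le C\varepsilon^{2j+2}\Big(\varepsilon^{2j}+\sum_{l\le j}x_l\varepsilon^{2l}\Big)\le C\varepsilon^2(\sigma_j^2+X_j).$$

For (5), let $\omega'\in H_j$. Then $(u')^2=2\sigma_j(\chi_i(\omega')+O(\varepsilon))$. With probability $1-\varepsilon$ we have $\ell(\omega')=j$, and then $|g_\circ|=\sigma_j(1+O(\varepsilon))$. Otherwise $\ell(\omega')>j$ and $|g_\circ|\le C\sigma_j$. Finally, $\omega'=\omega_0$ gives $|g_\circ|=\sigma_{J+1}$.

### Step 4: Drifts

Fix $q$ and the probe. Treat $s$ as a variable in $\psi$, with $g$ held fixed, and let $q^s\propto qe^\psi$. With moments taken under $q^s$,

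$$\partial_s^2\log E_qe^\psi=E\psi''+\operatorname{Var}\psi',\qquad\partial_s^2q^s(G)=\operatorname{Cov}\big(\mathbf 1_G,\ \psi''+(\psi'-E\psi')^2\big).$$

At $s=0$, both first derivatives have mean zero over $\eta$. For $s\le1$, both third derivatives are bounded by $C(1+|\eta|)^3$, because $|\psi'|\le1+|\eta|$ and $|\psi''|\le1$. Taylor's theorem gives

$$\mathbb E_\eta\log E_qe^\psi=-h\big[\delta E_qg^2+\alpha(E_qg)^2\big]+O(s^3),\tag{6}$$

$$\mathbb E_\eta q^s(G)-Y=hY(1-Y)\big[\delta(v_0-v_1)+2\alpha(E_qg)(\mu_0-\mu_1)\big]+O(s^3).\tag{7}$$

Here $Y=q(G)$. The numbers $\mu_1,v_1$ are the first two moments of $g$ given $G$, and $\mu_0,v_0$ are those given $G^c$.

*Transitions between levels are short.* We have

$$(E_qg)(\mu_0-\mu_1)=(1-Y)\mu_0^2+(2Y-1)\mu_0\mu_1-Y\mu_1^2\ge-\sqrt{v_0v_1}-v_1.$$

The bracket in (7) is therefore at least $\delta v_0/2-5v_1/\delta$.

Take $G=G_j$. By (2), $(1-Y_j)\langle v_0\rangle\ge X_j$. By (4) and the inequality $(1-Y_j)\sigma_j^2\le X_j$, we have $(1-Y_j)\langle v_1\rangle\le C\varepsilon^2X_j$. For large $C_0$, the expected increment of $Y_j$ is thus at least $h\delta Y_jX_j/4-Cs^3$. Since $0\le Y_j\le1$ and $ns^3=1$, summing over the first $n$ probes gives

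$$h\sum_{m<n}\mathbb E[Y_jX_j]\le C/\delta\qquad(j\le J).\tag{8}$$

*Between transitions the decoy gains.* Let $Q=\langle\delta E_qg^2+\alpha(E_qg)^2\rangle\ge0$. At most one level $j$ has $x_j\ge1-\varepsilon^2$. For such a level, put $A=E_q[g;H_j]$ and $B=E_q[g;H_j^c]$. Then $B^2\le\varepsilon^2E_q[g^2;H_j^c]$, and Cauchy–Schwarz gives

$$\alpha(A+B)^2+\delta E_q[g^2;H_j^c]\ge\alpha\Big[(A+B)^2+\frac\delta{\varepsilon^2}B^2\Big]\ge\frac{\alpha A^2}{1+\varepsilon^2/\delta}.$$

Add $\delta E_q[g^2;H_j]$ and apply (2) and (3). This yields

$$Q\ge(1-C\varepsilon)(\alpha+2\delta)\sigma_j^2=(1-C\varepsilon)(1+\delta)\sigma_j^2.$$

Every other level $l$ satisfies $Y_l+\sum_{l'<l}x_{l'}=1-x_l>\varepsilon^2$. Since $\sigma_l^2\sum_{l'<l}x_{l'}\le\varepsilon^4X$, it follows that

$$x_l\sigma_l^2\le\varepsilon^{-2}Y_lX_l+\varepsilon^2x_lX.$$

Summing over all levels gives

$$X\le\frac{1+C\varepsilon}{1+\delta}\,Q+\varepsilon^{-2}\sum_lY_lX_l+\varepsilon^2X.$$

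Now $1/(1+\delta)\le1-\delta/2$. For large $C_0$, inequality (5) therefore implies

$$\mathbb E_{\rm marks}\langle g_\circ^2\rangle\le(1-\delta/4)Q+2\varepsilon^{-2}\sum_lY_lX_l+\sigma_{J+1}^2.\tag{9}$$

### Step 5: Conclusion

By (6), $h\sum_{m<n}\mathbb EQ\le\mathbb E[-\log W_n]+C$. Also $\mathbb ED_n=-h\sum_{m<n}\mathbb E\langle g_\circ^2\rangle$, and $hn\sigma_{J+1}^2=2\alpha n\Delta^2\le2$. Combining these facts with (8) and (9),

$$\mathbb E\Lambda_n\ge\frac\delta4\,\mathbb E[-\log W_n]-\frac{CJ}{\delta\varepsilon^2}.$$

For $\omega\ne\omega_0$, inequality (2) bounds the conditional mean of each likelihood factor:

$$\langle\mathbb E_\eta e^{\psi_\omega}\rangle=\langle e^{-\delta hg_\omega^2}\rangle\le1-\delta h\sigma_J^2/2.$$

For large $T$ we have $n\delta h\sigma_J^2/2=\alpha\delta\varepsilon^{-J}\ge\Gamma$. The true leaf contributes $e^{-\Gamma}$ to $W_n$, so $\mathbb EW_n\le2e^{-\Gamma}$. Jensen's inequality gives $\mathbb E[-\log W_n]\ge\Gamma-\log2$. Since $\Gamma\ge J\varepsilon^2k/2$, the hypothesis $d\ge C\delta^{-6}$ yields

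$$\mathbb E\Lambda_n\ge\delta\Gamma/5.$$

On the other hand, $W_n\ge e^{-\Gamma}$ gives $\Lambda_n\le\Gamma+(D_n)_+$, and $\mathbb E(D_n)_+\le\mathbb Ee^{D_n}\le1$. For large $T$, it follows that

$$\mathbb P(\Lambda_n>\delta\Gamma/10)\ge\delta/10-1/\Gamma\ge\delta/20.$$

On this event $e^{\Lambda_n}\ge2T$, so the wait after probe $n$ exceeds $T$ with conditional probability at least $1/2$. In that case the algorithm plays $0$ at least $T-n$ times, at a cost of $\Delta$ each time.

Finally,

$$\varepsilon^{-J}\le\varepsilon^{-1}(2T)^{20\log(1/\varepsilon)/(\delta\varepsilon^2k)}\le T^{C/(\delta^4d)}$$

for large $T$. In particular $n\le T/2$. Removing the conditioning of Step 2, we obtain

$$\mathrm{BR}(T)\ge c\,\delta\,\varepsilon^J\Delta\,T=c\,\delta\,\varepsilon^{9J}T\ge T^{1-C/(\delta^4d)}.\qquad∎$$

## Appendix D: Proof of Theorem 3 and Proposition 1

We use two results of [1, Theorem 1 and Lemma 11]. First, with $S_t=\sum_{s<t}\eta_sa_s$, we have $\|S_t\|^2_{V_t^{-1}}\le\log\det V_t+2\log T$ with probability at least $1-1/T$. Second,

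$$\sum_{t\le T}\|a_t\|^2_{V_t^{-1}}\le2d\log(1+T/d).\tag{10}$$

We also use the identity

$$\log\frac{L_t(\theta_0+y)}{L_t(\theta_0)}=y^\top S_t-\tfrac12y^\top(V_t-I)y.\tag{11}$$

**Proof of Lemma 1.** Partition $\mathbb B$ into at most $N_0=(1+4\sqrt T)^d$ cells of diameter at most $T^{-1/2}$. Put $b^2=(d+2)\log T$. Let $E_t$ be the event that $\|S_t\|_{V_t^{-1}}\le b$ and the cell of $\theta_0$ has prior mass at least $1/(TN_0)$. Since $V_t\preceq TI$, we have $\mathbb P(E_t)\ge1-2/T$.

On $E_t$, the quantity (11) is at least $-b-1/2$ on the cell of $\theta_0$. On all of $\mathbb B$ it is at most

$$b\|y\|_{V_t}-\tfrac12\|y\|_{V_t}^2+2\le b^2+2-\tfrac14\|y\|_{V_t}^2.$$

Hence

$$\Pi_{t,\alpha}\big(\|\theta-\theta_0\|_{V_t}>\beta\big)\le TN_0\exp\big(\alpha(b^2+b+3-\beta^2/4)\big).$$

Take $\beta^2=4(b^2+b+3)+4\alpha^{-1}\log(T^2N_0)$. ∎

**Proof of Lemma 2.** Write $a^*=a_t^*(\theta_0)$. The regret in round $t$ is at most $2$. Because $a_t$ is optimal for $\theta_t$, it is also at most $(a^*-a_t)^\top(\theta_0-\theta_t)$. By Lemma 1, its expectation is at most

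$$\frac6T+\beta\,\mathbb E\|a_t\|_{V_t^{-1}}+\beta\,\mathbb E\big[\mathbf 1_{E_t}\|a^*\|_{V_t^{-1}}\big].$$

Given $\mathcal F_{t-1}$, the parameter $\theta_0$ has law $\Pi_{t,1}$ and $\theta_t$ has law $\Pi_{t,\alpha}$. Therefore

$$\mathbb E\big[\|a^*\|^2_{V_t^{-1}}/R_t\big]=\mathbb E\|a_t\|^2_{V_t^{-1}}.$$

By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{E_t}\|a^*\|_{V_t^{-1}}]\le(K\,\mathbb E\|a_t\|^2_{V_t^{-1}})^{1/2}$. Summing over $t$ and using (10),

$$\mathrm{BR}(T)\le6+2\beta\sqrt{2KdT\log(1+T/d)}.\qquad∎$$

**Proof of Lemma 3.** For $\rho>0$, let $U_\rho$ be the closed ball of radius $\rho$ about $\theta_0$, and put

$$Z^{(\rho)}=\int L_t\,d\big(\Pi*\mathcal N(0,\rho^2I)\big).$$

The quotient $Z^{(\rho)}/Z_{t,1}$ is the likelihood ratio of the history under two laws for $\theta_0$, with the policy held fixed. For each fixed $\rho$, it therefore has expectation one.

Let $\theta\in U_\rho$. By (11) and completing the square,

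$$\int L_t\,d\mathcal N(\theta,\rho^2I)\ge L_t(\theta_0)\,e^{-\|\theta-\theta_0\|^2/(2\rho^2)}\det\big(I+\rho^2(V_t-I)\big)^{-1/2},$$

because the linear term can only increase the Gaussian integral. Integrating over $U_\rho$ gives

$$L_t(\theta_0)\,\Pi(U_\rho)\le\sqrt e\,\det\big(I+\rho^2(V_t-I)\big)^{1/2}Z^{(\rho)}.\tag{12}$$

Let $\lambda$ be the least eigenvalue of $V_t$. Choose $\rho$ to be the smallest element of $\{2,1,\frac12,\dots\}$ that is at least $\min\{2,\beta/\sqrt\lambda\}$. Since $\rho\ge T^{-1/2}$, it lies in a deterministic set of at most $C\log T$ values. Summing over that set gives $\mathbb E[Z^{(\rho)}/Z_{t,1}]\le C\log T$.

Moreover $\rho\le2$ and $\rho^2\lambda\le4\beta^2$. The determinant in (12) is thus at most $(1+4\beta^2)(5T)^{d-1}$.

On $E_t$ we have $\Pi_{t,\alpha}(U_\rho)\ge1/2$. By Hölder's inequality,

$$Z_{t,\alpha}\le2\int_{U_\rho}L_t^\alpha\,d\Pi\le2\,\Pi(U_\rho)^{1-\alpha}Z_{t,1}^\alpha.$$

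Together with (12), this gives

$$R_t\mathbf 1_{E_t}\le2\Big(\frac{L_t(\theta_0)\Pi(U_\rho)}{Z_{t,1}}\Big)^{1-\alpha}\le2\Big(C\beta\,(5T)^{(d-1)/2}\,\frac{Z^{(\rho)}}{Z_{t,1}}\Big)^{1-\alpha}.$$

Take expectations and apply Jensen's inequality. ∎

**Proof of Proposition 1.** Condition on $\mathcal F_{t-1}$. Let $F(\theta)=\max_{a\in\mathbb A_t}a^\top\theta$, and let $\tilde\theta_t$ be the inflated sample. Then $\theta_t=\sqrt\alpha\,\tilde\theta_t+(1-\sqrt\alpha)\bar\theta_t$, and $\tilde\theta_t$ has mean $\bar\theta_t$. Convexity of $F$ gives

$$\mathbb EF(\theta_0)=\mathbb EF(\theta_t)\le\mathbb EF(\tilde\theta_t).$$

The parameter $\theta_0$ is conditionally independent of $a_t$ and has mean $\bar\theta_t$. The expected regret in round $t$ is therefore at most

$$\mathbb E\,a_t^\top(\tilde\theta_t-\bar\theta_t)=\alpha^{-1/2}\,\mathbb E\,a_t^\top(\theta_t-\theta_0).$$

Remove the conditioning and apply Lemma 1 to the untempered posterior, so that $\beta^2\le Cd\log T$. The last display is then at most $\alpha^{-1/2}(6/T+\beta\,\mathbb E\|a_t\|_{V_t^{-1}})$. Sum over $t$ using (10). ∎

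## Appendix E: Verifying the examples

**Proof of Corollary 2.** Jensen's inequality gives $Z_{t,\alpha}\le Z_{t,1}^\alpha$, and $Z_{t,1}\ge\Pi(\{\theta_0\})L_t(\theta_0)$. Hence $R_t\le\Pi(\{\theta_0\})^{\alpha-1}$. Apply Lemma 2 with $K=\sum_i\pi_i^\alpha$. ∎

**Proof of Corollary 3.** For any log-concave function $f$ and any point $x$,

$$\int f=\alpha^d\int f\big((1-\alpha)x+\alpha y\big)\,dy\ge\alpha^df(x)^{1-\alpha}\int f^\alpha.\tag{13}$$

Let $\pi$ be the prior density. Apply (13) to $f=\pi L_t$ at $x=\theta_0$, and use $\pi^\alpha\ge\pi\,\|\pi\|_\infty^{\alpha-1}$. This gives

$$R_t\le\alpha^{-d}\big(\|\pi\|_\infty/\pi(\theta_0)\big)^{1-\alpha}.$$

Taking expectations and applying (13) to $f=\pi$,

$$\mathbb ER_t\le\alpha^{-d}\|\pi\|_\infty^{1-\alpha}\int\pi^\alpha\le\alpha^{-2d}.$$

Apply Lemma 2 with $K=\alpha^{-2d}$. ∎
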